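# Optimal Mixing of Gibbs Sampling on Factor Graphs of Bounded Span Width

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa, Zhang, Olukotun and Ré showed that Gibbs sampling on a factor graph with $n$ variables, hierarchy width $h$ and factor weights at most $M$ mixes in roughly $n^2e^{3hM}$ steps. We replace $hM$ by a quantity $W\le hM$, the *span width*, and prove mixing in $e^{O(W)}n\log n$ steps. The bound is uniform over the arity and number of the factors, the sizes of the state spaces, and the priors. Span width is within a factor of two of weighted cutwidth, for which the classical canonical-path bound on the mixing time is $e^{O(W)}n^3$. We also show that the worst-case mixing time at hierarchy width $h$ has order $e^{hM}n\log n$. Finally, for classes closed under deletion and merging, $O(n\log n)$ mixing at every bounded weight holds exactly when the span width is bounded.

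## 1 Introduction

This paper asks which structural properties of a factor graph make Gibbs sampling fast even when the interactions are strong. For a graph with $n$ variables, at most $s$ states per variable, factor set $\Phi$, maximum factor weight $M$ and hierarchy width $h$, the main theorem of De Sa et al. [1] is

$$t_{\rm mix}\le\big(\log 4+n\log s+|\Phi|M\big)\,n\,e^{3hM}.\tag{1}$$

This bound is always at least quadratic in $n$, although independent variables mix in $\Theta(n\log n)$ steps. Hierarchy width can also be large for models that mix quickly. It is logarithmic on a path, and linear on a chain with arbitrarily weak long-range interactions.

We instead place the variables on a line and measure the largest total weight of factors that pass over one point. Our results are as follows.

- If this weight is at most $W$, Gibbs sampling mixes in $e^{O(W)}n\log n$ steps. One can always achieve $W\le hM$.
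- The bound (1) improves to $O(e^{hM}n\log(n+hM))$, and some models need $\Omega(e^{hM}n\log n)$ steps.
- For classes closed under deletion and merging, bounded span width is necessary as well as sufficient for $O(n\log n)$ mixing at every bounded weight.

### 1.1 Related Work

The closest earlier result is due to Berger, Kenyon, Mossel and Peres [2, Proposition 1.1]. For the Ising model at inverse temperature $\beta$ on a graph of cutwidth $\xi$ and maximum degree $\Delta$, they bound the relaxation time by $n^2e^{(4\xi+2\Delta)\beta}$ single-variable updates. Converting this to a mixing time costs another factor of order $n$. In their setting $2W\le(4\xi+2\Delta)\beta$. At the price of a larger constant in the exponent, our theorem removes a factor $n$ from the relaxation time and a factor $n^2/\log n$ from the mixing time.

Eppstein and Frishberg [3] and Chen [4] prove polynomial mixing for the hardcore model and colorings on graphs of bounded treewidth. That is a larger family of graphs, and the degree of the polynomial grows with the width.

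For finite-range chains, size-independent spectral gaps and log-Sobolev inequalities are classical [5, 6]. Menz and Nittka [7] treat continuous spins with pair interactions decaying like $r^{-2-\alpha}$. Bounded span width is essentially Ruelle's condition for uniqueness of the Gibbs measure in one dimension [8], which imposes no rate of decay. Spectral independence also gives optimal mixing [9], recently without a degree bound [10]. Those theorems take a spectral independence bound and a lower bound on the marginals as inputs.

Our proof borrows several ideas:

- approximate tensorization of entropy [11] and the perturbation argument of Holley and Stroock [12];
- the use of a variance bound to tighten an entropy inequality, which goes back to Rothaus [13];
- swapping clusters between two copies of a model, as in the work of van den Berg and Gandolfi [14];
- Enflo's inequality on the cube [15].

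Percolation was used to prove Poincaré inequalities in [16], under a moment condition on cluster sizes. Our clusters obey no such condition uniformly, since one factor may touch every variable. The new ingredients are a recursive decomposition of the clusters with bounded expected cost, and a localized form of the Holley–Stroock argument.

## 2 Main Result

A factor graph $G$ has a set $V$ of $n\ge2$ variables with finite state spaces, and a finite family $\Phi$ of real-valued factors. It defines the distribution $\pi(x)\propto\exp\sum_\phi\phi(x)$. The *weight* of a factor is $M_\phi=\max\phi-\min\phi$, and $M=\max_\phi M_\phi$.

One step of Gibbs sampling resamples a uniformly random variable from its conditional distribution. The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from the worst starting state.

The hierarchy width [1] is $0$ when there are no factors. For a disconnected graph it is the maximum over the components. For a connected graph it is one more than the smallest value obtainable by deleting a factor.

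### 2.1 Chain Example

Let $x\in\{-1,1\}^n$ have energy

$$\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i,\qquad |J_{ij}|\le J(j-i),\qquad \sum_{r\ge1}rJ(r)<\infty .$$

With only nearest-neighbor couplings of strength $\beta$, the hierarchy width is at least $\log_2n$, so (1) is a polynomial whose degree grows with $\beta$. If all other pairs are also coupled, however weakly, the hierarchy width is at least $n-1$ and (1) is exponential.

In both cases, the total weight of pair factors passing over any one variable is at most $2\sum_r(r+1)J(r)$. We will see that this alone forces $O(n\log n)$ mixing, for all signs of the couplings and all fields $\theta_i$.

### 2.2 Span Width

**Definition 1 (Span Width).** Given an ordering of $V$, the *span* $I_\phi$ of a factor is the smallest interval containing the variables on which it depends. The span width is

$$\mathsf{sw}(G)=\min_{\text{orderings}}\ \max_{v\in V}\ \sum_{\phi:\ v\in I_\phi,\ |I_\phi|\ge2}M_\phi .$$

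Single-variable factors do not contribute. The *weighted cutwidth* $\mathsf{cw}(G)$ is defined in the same way, using the total weight of the factors crossing a gap between consecutive variables.

**Statement 1.** If $G$ has hierarchy width $h$, then $\mathsf{sw}(G)\le hM$. Also, $\mathsf{cw}(G)\le\mathsf{sw}(G)\le2\,\mathsf{cw}(G)$.

Our mixing bound comes from an entropy inequality. Put $D(a,b)=a\log(a/b)-a+b$. For a finite measure $m$, not necessarily normalized, a set $A\subseteq V$, and functions $f>0$ and $g$, define

$$\operatorname{Ent}^A_m f=\inf_u\sum_xm(x)D(f(x),u(x)),\qquad \operatorname{Var}^A_m g=\inf_u\sum_xm(x)(g(x)-u(x))^2 .$$

Here $u$ ranges over functions that do not depend on $x_A$, and is positive in the first formula. Both infima are attained by the conditional expectation given $x_{V\setminus A}$. We omit $A$ when $A=V$. Let $C(G)$ be the least $C\ge1$ such that

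$$\operatorname{Ent}_\pi f\le C\sum_{v\in V}\operatorname{Ent}^v_\pi f\qquad\text{for all }f>0 .$$

**Theorem 1 (Optimal Mixing Time).** *There is an absolute constant $K$ such that every factor graph with span width $W$, hierarchy width $h$ and maximum factor weight $M$ satisfies*

$$C(G)\le\min\Big\{Ke^{22W},\ \ e^{hM},\ \ K(1+W)\,n\,e^{2W}\Big\}$$

*and*

$$t_{\rm mix}\le K\,C(G)\,n\log(n+W).$$

*In particular, $t_{\rm mix}=O(n\log n)$ if $W=O(1)$, and $t_{\rm mix}\le n^{1+o(1)}$ if $W=o(\log n)$.*

The first bound on $C(G)$ is the main contribution. The second follows from standard properties of entropy, and shows that the theorem is never worse than (1), up to an absolute constant. The third is an entropy version of the bound in [2], and is useful when $W$ is a large multiple of $\log n$.

### 2.3 Outline of the Proof

Adding a factor of weight $M_\phi$ multiplies $C(G)$ by at most $e^{M_\phi}$. We cannot afford to charge this to every variable. We show that only the variables in the span pay multiplicatively, and that the remaining cost is additive and summable over factors.

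Fix an optimal ordering and identify $V$ with the *sites* $1,\dots,n$. A *layout* is a list of integer intervals $I_\phi$ and numbers $M_\phi>0$ with $\sum_{\phi:v\in I_\phi}M_\phi\le W$ for every $v$. A *model* on the layout is a measure

$$m=\nu\exp\sum_\phi\phi,$$

where $\nu$ is a positive product measure on some finite state spaces, and each $\phi$ is a function of $x_{I_\phi}$ with $0\le\phi\le M_\phi$.

Our factor graph takes this form after we absorb the single-variable factors into $\nu$ and shift the others by constants. Write $f_I$ for the conditional expectation of $f$ given $x_I$. The following three lemmas hold for every model.

**Lemma 1 (Variance).** $\displaystyle\operatorname{Var}_mg\le50e^{14W}\sum_v\operatorname{Var}^v_mg$.

**Lemma 2 (Marginal Entropy).** For every interval $I$ of sites, with $B=18+32W$,

$$\operatorname{Ent}_mf_I\le\operatorname{Ent}^I_mf+B\operatorname{Var}_m\sqrt{f_I}.$$

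**Lemma 3 (Locality).** List the factors as $\phi_1,\phi_2,\dots$ in nondecreasing order of span length, with spans $I_j$ and weights $M_j$. Let $m_j=\nu\exp\sum_{i\le j}\phi_i$. There are numbers $\kappa_j(v)\ge0$, depending only on the layout, such that

$$\operatorname{Var}_{m_{j-1}}\sqrt{f_{I_j}}\le\sum_v\kappa_j(v)\operatorname{Var}^v_{m_{j-1}}\sqrt f,\qquad\sum_jM_j\kappa_j(v)\le150We^{20W}.$$

Here $f_{I_j}$ is computed under $m_{j-1}$.

Appendix A derives Theorem 1 from these lemmas and then proves them.

## 3 Factor Graph Templates

An instance of a hierarchical template with $E$ template factors has hierarchy width at most $E$ [1, Section 3.1]. Under logical semantics, with template weights in $[-w,w]$, each instantiated factor has weight at most $2w$. De Sa et al. deduce polynomial mixing. Theorem 1 gives $O(n\log n)$, and it allows such instances to be chained together as in a temporal model.

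**Statement 2.** Take any sequence of such instances on disjoint sets of variables. For each consecutive pair, add arbitrary factors on their variables with total weight at most $w'$. The resulting graph has span width at most $2wE+2w'$. It therefore mixes in $O(n\log n)$ steps, with a constant depending only on $w$, $w'$ and $E$.

The hierarchy width of these chained models is unbounded, since they include paths.

## 4 Lower Bounds

Exponential dependence on $W$ is unavoidable, and the exponent $hM$ in Theorem 1 is exact.

**Theorem 2.** *For every integer $h\ge1$, every $M>0$ and every even $n$, some binary factor graph with hierarchy width $h$, factor weights $M$ and span width $hM$ has*

$$t_{\rm mix}\ge\tfrac14\,e^{hM}\,n\log(\sqrt n/10).$$

Thus, for large $n$ and $hM\le n^{O(1)}$, the worst-case mixing time at hierarchy width $h$ is $\Theta(e^{hM}n\log n)$.

For the converse to Theorem 1, define a *structure* to be a set of variables with a multiset of scopes, each of size at least two. A factor graph on the structure assigns to each scope a function of its variables. Call a class of structures *closed* if it is preserved by three operations:

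- deleting a scope;
- deleting a variable, and discarding scopes that become too small;
- replacing two intersecting scopes by their union.

Let $\mathsf{sw}_1$ denote span width with weight one on every scope. For example, the structures with $\mathsf{sw}_1\le k$ form a closed class.

**Theorem 3.** *Let $\mathcal C$ be a closed class.*

1. *If $\mathsf{sw}_1$ is bounded on $\mathcal C$, then for each $M$ the factor graphs on $\mathcal C$ with weights at most $M$ satisfy $t_{\rm mix}=O(n\log n)$.*
2. *Otherwise, for each $a>0$ there is an $M$ such that $t_{\rm mix}/n^a$ is unbounded over binary factor graphs on $\mathcal C$ with weights at most $M$.*

## 5 Conclusion

Bounded span width gives $O(n\log n)$ mixing at every finite interaction strength, and for closed classes no weaker condition does. We have not optimized the constant $22$. Theorem 2 shows only that it cannot go below $1$. Hard constraints between variables are not covered, since they have infinite weight.

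## Appendix A. Proof of Theorem 1

### A.1 Statement of Lemmas

We use four standard facts. The first two hold for variance as well as entropy.

**(F1)** $\operatorname{Ent}^A_mf$ is nondecreasing and homogeneous of degree one in $m$.

**(F2)** For an assignment $a$ to a set $I$ of sites, let $m_a$ be the restriction of $m$ to $\{x_I=a\}$. Then

$$\operatorname{Ent}_mf-\operatorname{Ent}_mf_I=\operatorname{Ent}_m^{V\setminus I}f=\sum_a\operatorname{Ent}_{m_a}f .$$

For $v\notin I$ we have $\operatorname{Ent}^v_mf=\sum_a\operatorname{Ent}^v_{m_a}f$, and for $v\in I$ we have $\operatorname{Ent}^v_{m_a}f=0$. Each $m_a$ is a model on the same layout, with some state spaces reduced to a point.

**(F3)** $\operatorname{Var}^A_m\sqrt f\le\operatorname{Ent}^A_mf$, because $(\sqrt a-\sqrt b)^2\le D(a,b)$.

**(F4)** If $m$ is a product over blocks $A_1,\dots,A_k$, then $\operatorname{Ent}_mf\le\sum_i\operatorname{Ent}^{A_i}_mf$.

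The proofs of Lemmas 1 and 3 use a random family of intervals, which we now describe.

**Arcs.** An *arc* of a factor with span $[\ell,r]$ is a real interval $(\ell-z,r+z)$ with $0<z<\frac12$, labeled by that factor. Let $\lambda$ be the measure on arcs that gives each factor total mass $2M_\phi$, spread uniformly in $z$.

A *configuration* is a finite set of arcs whose endpoints are all distinct. For $\rho\le\lambda$, the Poisson process $S$ of intensity $\rho$ is almost surely a configuration. We denote its expectation by $\mathbb E_\rho$ and the total mass by $|\rho|$.

An arc is *inside* an open interval $U$ if both its endpoints lie in $U$. Write $S_U$ and $\rho_U$ for the restrictions to arcs inside $U$. For an interval or point $I$, write $S[I]$ for the arcs of $S$ containing $I$, and $\rho[I]$ for the mass of all arcs containing $I$. Thus $\lambda[v]\le2W$ for every site $v$.

**Clusters and cells.** A set is *covered* if it lies in the union of the arcs of $S$. The components of this union are the *clusters*. An open interval is *sealed* if no arc of $S$ has exactly one endpoint in it. A *cell* is a maximal covered sealed interval.

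The union of two intersecting sealed intervals is sealed, and so is the interval between two consecutive endpoints. Hence the cells are disjoint, there are finitely many, and every covered site lies in one. Each cell $I$ has the following properties.

**(C1)** Every arc contains $I$, is inside $I$, or is disjoint from $I$. At least one arc contains $I$.

The first claim holds because $I$ is sealed. For the second, take a point of $I$ to the left of all arcs inside $I$, and an arc that covers it.

**(C2)** Replacing $S_I$ by other arcs inside $I$ changes neither the clusters nor the cells.

By (C1), the union of the arcs is unchanged. An interval that contains $I$, or is disjoint from $I$, is sealed after the change exactly when it was sealed before. So $I$ remains a cell. The other cells remain the maximal covered sealed intervals disjoint from $I$.

**Costs.** Let all arcs of $S$ be inside $U$, and let $v\in U$ be a site. If $v$ is uncovered, set $\Pi_U(S,v)=1$. Otherwise let $I(v)$ be its cell, and set

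$$Z_U(S,v)=\sum_{I\text{ a cell in the cluster of }v}e^{-6\lambda_U[I]},\qquad \Pi_U(S,v)=Z_U(S,v)\,\Pi_{I(v)}(S_{I(v)},v).$$

The recursion terminates because (C1) gives $|S_{I(v)}|<|S|$.

**Two copies.** Let $R_A$ act on pairs of states $(x,y)$ by exchanging their values at the sites in $A$. For an arc $\alpha$ of the factor $\phi$, put

$$\psi_\alpha(x,y)=\frac{\phi(x)+\phi(y)}{2M_\phi}\in[0,1].$$

This function is invariant under $R_A$ if $A$ contains all or none of the sites of $\alpha$. Define

$$\omega_S(x,y)=\nu(x)\nu(y)\prod_{\alpha\in S}\psi_\alpha(x,y),\qquad\|F\|_S^2=\sum_{x,y}\omega_S(x,y)F(x,y)^2 .$$

Deleting arcs can only increase this seminorm.

**Lemma 4 (Fixed Configuration).** If all arcs of $S$ are inside $U$, then for every function $F$,

$$\|F-F\circ R_U\|_S^2\le\sum_{v\in U}e^{6\lambda_U[v]}\,\Pi_U(S,v)\,\|F-F\circ R_v\|^2_{S\setminus S[v]} .$$

**Lemma 5 (Mean Cost).** If $\rho\le\lambda_U$ and $v\in U$, then $\mathbb E_\rho\Pi_U(S,v)\le50$.

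### A.2 Main Proof

**The bound $Ke^{22W}$.** Split each factor into equal parts so that every weight is at most $1$. This changes neither the measure nor $W$. Order the factors as in Lemma 3. Set $c_0(v)=1$ and

$$c_j(v)=e^{M_j\mathbf 1[v\in I_j]}c_{j-1}(v)+2BM_j\kappa_j(v).$$

We prove by induction on $j$, simultaneously for all models on the layout, that

$$\operatorname{Ent}_{m_j}f\le\sum_vc_j(v)\operatorname{Ent}^v_{m_j}f.\tag{2}$$

The case $j=0$ is (F4). For the inductive step, write $I=I_j$, $m'=m_{j-1}$ and $m=m_j=k\,m'$. Here $k=e^{\phi_j}\in[1,e^{M_j}]$ depends only on $x_I$, so $f_I$ is the same under $m$ and $m'$. By (F1) and (F2),

$$\operatorname{Ent}_mf\le\operatorname{Ent}_{m'}f+\sum_a(k(a)-1)\operatorname{Ent}_{m'_a}f+(e^{M_j}-1)\operatorname{Ent}_{m'}f_I.\tag{3}$$

Apply the inductive hypothesis to $m'$ and to each $m'_a$. In the resulting bound for the first two terms of (3), the coefficient of $c_{j-1}(v)$ is

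$$\operatorname{Ent}^v_{m'}f+\sum_a(k(a)-1)\operatorname{Ent}^v_{m'_a}f .$$

For $v\notin I$ this equals $\operatorname{Ent}^v_mf$. For $v\in I$ it equals $\operatorname{Ent}^v_{m'}f\le\operatorname{Ent}^v_mf$.

For the last term of (3), use Lemma 2. Bound $\operatorname{Ent}^I_{m'}f$ by fixing the variables outside $I$ and applying the inductive hypothesis. Bound the variance term by Lemma 3 and (F3). Since $m'\le m$, we obtain

$$\operatorname{Ent}_{m'}f_I\le\sum_{v\in I}c_{j-1}(v)\operatorname{Ent}^v_mf+B\sum_v\kappa_j(v)\operatorname{Ent}^v_mf .$$

As $e^{M_j}-1\le2M_j$, this proves (2).

The multipliers in the recursion for $c_j(v)$ have product at most $e^W$. Hence

$$C(G)\le e^W\big(1+300\,BWe^{20W}\big)\le Ke^{22W}.$$

**The bound $e^{hM}$.** If $m'\le m\le e^Mm'$, then by (F1) the constant for $m$ is at most $e^M$ times the constant for $m'$. So adding a factor multiplies $C$ by at most $e^M$. By (F2) and (F4), the constant of a disconnected graph is at most the largest constant of its components, and a graph without factors has constant $1$. Induction along the definition of hierarchy width gives $C(G)\le e^{hM}$.

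**The bound $K(1+W)ne^{2W}$.** We begin with the paths used in [2]. Let $x,y$ be independent samples from $\pi$, and let $(z_t,z'_t)=R_{\{1,\dots,t\}}(x,y)$. Then $\pi(x)\pi(y)\le e^{2W}\pi(z_t)\pi(z'_t)$, so the law of $z_t$ is at most $e^{2W}\pi$.

The states $z_{t-1}$ and $z_t$ differ only at $t$. Subtracting their common conditional mean gives

$$\mathbb E\big(g(z_t)-g(z_{t-1})\big)^2\le4e^{2W}\operatorname{Var}^t_\pi g .$$

By Cauchy–Schwarz, $\operatorname{Var}_\pi g\le2ne^{2W}\sum_t\operatorname{Var}^t_\pi g$.

Now let $I$ be the left half of the sites. Jensen's inequality gives $\operatorname{Var}_\pi\sqrt{f_I}\le\operatorname{Var}_\pi\sqrt f$. By (F2), Lemma 2 and (F3),

$$\operatorname{Ent}_\pi f\le\operatorname{Ent}^{V\setminus I}_\pi f+\operatorname{Ent}^I_\pi f+2Bne^{2W}\sum_v\operatorname{Ent}^v_\pi f .$$

Let $C_k$ be the worst constant among models with at most $2^k$ variables and span width at most $W$. We have shown that $C_k\le C_{k-1}+2^{k+1}Be^{2W}$, and $C_0=1$. Therefore $C(G)\le1+8Bne^{2W}$.

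**Mixing time.** Let $P$ be the transition operator and $C=C(G)$. By convexity of entropy and (F2),

$$\operatorname{Ent}_\pi Pf\le\operatorname{Ent}_\pi f-\frac1n\sum_v\operatorname{Ent}^v_\pi f\le\Big(1-\frac1{Cn}\Big)\operatorname{Ent}_\pi f .$$

With probability at least $7/8$, every site is updated in the first $T=\lceil n\log(8n)\rceil$ steps. Condition on a sequence of sites for which this happens, and normalize $\nu$ to a product of probability measures.

Each update at $v$ has density at most $e^W$ with respect to $\nu_v$. Performing the same updates using $\nu_v$ would produce exactly $\nu$. The law at time $T$ is therefore at most $e^{WT}\nu\le e^{W(T+n)}\pi$, so its relative entropy is at most $2WT$.

After $\lceil Cn\log(1+64WT)\rceil$ further steps, the relative entropy is at most $1/32$. By Pinsker's inequality, the total variation distance is then at most $1/8$. Removing the conditioning adds at most $1/8$. This proves the theorem. ∎

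### A.3 Proofs of Lemmas

**Proof of Lemma 4.** We use induction on $|S|$. The sites of $U$ are partitioned into clusters and uncovered single sites. The swaps $R_J$ of the parts $J$ are commuting involutions that preserve $\omega_S$.

Diagonalize these swaps simultaneously in $L^2(\omega_S)$. If a product of signs is $-1$, at least one of the signs is $-1$. This gives Enflo's inequality

$$\|F-F\circ R_U\|_S^2\le\sum_J\|F-F\circ R_J\|_S^2 .$$

The terms for uncovered sites already satisfy the required bound. In particular, this settles the case $S=\emptyset$.

Let $J$ be a cluster with cells $I_1,\dots,I_k$ from left to right, and let $L_i=I_1\cup\dots\cup I_{i-1}$. Then

$$F-F\circ R_J=\sum_i(F-F\circ R_{I_i})\circ R_{L_i}.$$

By (C1), an arc that does not contain $I_i$ has all or none of its sites in $L_i$. So $R_{L_i}$ preserves $\omega_{S\setminus S[I_i]}$, which dominates $\omega_S$. Let $Z=\sum_ie^{-6\lambda_U[I_i]}$. The triangle inequality and Cauchy–Schwarz give

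$$\|F-F\circ R_J\|_S^2\le Z\sum_ie^{6\lambda_U[I_i]}\,\|F-F\circ R_{I_i}\|^2_{S\setminus S[I_i]}.\tag{4}$$

Fix a cell $I=I_i$. Let $\chi$ be the product of $\psi_\alpha$ over the arcs of $S$ disjoint from $I$. It does not depend on the sites in $I$. The inductive hypothesis for $I$, $S_I$ and $F\sqrt\chi$ gives

$$\|F-F\circ R_I\|^2_{S\setminus S[I]}\le\sum_{v\in I}e^{6\lambda_I[v]}\,\Pi_I(S_I,v)\,\|F-F\circ R_v\|^2_{S\setminus S[v]} .$$

For $v\in I$ we have $Z\,\Pi_I(S_I,v)=\Pi_U(S,v)$. We also have $\lambda_U[I]+\lambda_I[v]\le\lambda_U[v]$, because no arc both contains $I$ and is inside it. Substituting into (4) completes the induction. ∎

**Proof of Lemma 5.** For a nonnegative function $H$ of configurations, write

$$\int H(T)\,d_\rho T=\sum_{k\ge0}\frac1{k!}\int H(\{\alpha_1,\dots,\alpha_k\})\,d\rho^{\otimes k}=e^{|\rho|}\,\mathbb E_\rho H .$$

The multivariate Mecke formula [17, Chapter 4], summed over $k$, states that for nonnegative $H$,

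$$\mathbb E_\rho\sum_{T\subseteq S}H(S\setminus T,T)=\mathbb E_\rho\int H(S,T)\,d_\rho T.\tag{5}$$

Steps 1 and 2 will show that

$$\mathbb E_\rho\big[Z_U(S,v);\ v\text{ covered}\big]\le0.48+\tfrac14+\tfrac14=0.98.\tag{6}$$

Since $\rho\le\lambda_U$, we may replace each term $e^{-6\lambda_U[I]}$ of $Z_U$ by $e^{-6\rho[I]}$.

*Step 1: the cell containing $v$.* Add an independent Poisson process of *ghost* arcs with intensity $6\rho$, and call the arcs of $S$ *real*. The contribution of $I(v)$ is the probability that $v$ is covered by $S$ and no ghost contains $I(v)$. Call this event $\mathcal A$.

Condition on the union of the two processes. Each arc is then real independently with probability $1/7$. Let $\beta_1,\dots,\beta_q$ be the inclusion-maximal arcs through $v$ in the union, ordered by left endpoint and hence also by right endpoint.

On $\mathcal A$, the real arcs among the $\beta_i$ form a nonempty consecutive run. Indeed, by (C1), every arc through $v$ that is maximal among the real arcs contains $I(v)$. It therefore lies in no ghost, so it is one of the $\beta_i$. Moreover, any $\beta_i$ between two real ones contains their intersection. It thus contains $I(v)$ and must be real.

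There are at most $q$ runs of each length. The conditional probability of $\mathcal A$ is therefore at most

$$\sum_{k\ge1}q\Big(\frac17\Big)^k\Big(\frac67\Big)^{q-k}=\frac q5\Big(\frac67\Big)^q\le\frac65\Big(\frac67\Big)^6<0.48 .$$

*Step 2: the other cells.* By symmetry, it suffices to bound the contribution of cells to the right of $v$ by $1/4$.

For a configuration $S'$, let $O$ be the closed set of real points that it leaves uncovered. For an open interval $Q$, let $\operatorname{tr}Q$ be the interior of the convex hull of $\overline Q\cap O$. Given arcs $\alpha_1,\dots,\alpha_k$ with $k\ge1$, define

$$Q_0=\operatorname{tr}\,(v,\infty),\qquad Q_j=\operatorname{tr}(Q_{j-1}\cap\alpha_j).$$

Call the sequence a *chain for $S'$* if every $Q_j$ is nonempty and each $\alpha_j$ has exactly one endpoint in $Q_{j-1}$. We require this to be the right endpoint for odd $j$ and the left endpoint for even $j$. The arcs in a chain are distinct, since $Q_j\subseteq\alpha_j$.

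**Claim.** Let $I$ be a cell in the cluster of $v$, lying to the right of $v$. Put $T=S[I]$ and $S'=S\setminus T$. Then some chain for $S'$ consists of arcs of $T$ and ends with $Q_k=I$.

By (C1), both ends of $I$ lie in $O$. So $Q_j\supseteq I$ as long as we choose arcs from $T$. At an odd step, choose the eligible arc of $T$ with the smallest right endpoint. At an even step, choose the one with the largest left endpoint. We check that an eligible arc exists until $Q_j=I$.

The left end of $Q_0$ lies in $[v,\inf I]$, so it is covered by $S$. It also lies in $O$, so an arc of $T$ covers it. That arc is eligible at step $1$.

Now suppose $j\ge1$ and $Q_j\ne I$. The interval $Q_j$ is covered, since it lies in $\alpha_1$, and it strictly contains the cell $I$. Hence it is not sealed, and some $\alpha\in S$ has exactly one endpoint in it.

This arc is not in $S'$. Both ends of $Q_j$ lie in $O$, so such an arc of $S'$ would have to share its left end or its right end with $Q_j$. But the left end of $Q_j$ is $v$, a left endpoint from $T$, or a right endpoint from $S'$. Its right end is a right endpoint from $T$ or a left endpoint from $S'$. Since endpoints are distinct and are not integers, this is impossible. So $\alpha\in T$.

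If $j$ is odd, then $Q_j$ and $Q_{j-1}$ have the same left end. If the right endpoint of $\alpha$ were in $Q_j$, then $\alpha$ would have been eligible at step $j$ and preferred to $\alpha_j$. So its left endpoint is in $Q_j$, and it is eligible at step $j+1$. The case of even $j$ is symmetric. As $T$ is finite, the claim follows.

Now define $H(S',T)$ as the sum of $e^{-6\rho[Q_k]}$ over all chains for $S'$ drawn from $T$ such that every arc of $T$ contains $Q_k$. By the claim, the cells to the right of $v$ contribute at most $\sum_{T\subseteq S}H(S\setminus T,T)$. Integrating out the arcs of $T$ that are not in the chain produces a factor $e^{\rho[Q_k]}$. Therefore

$$\int H(S',T)\,d_\rho T=\sum_{k\ge1}\int_{\text{chains for }S'}e^{-5\rho[Q_k]}\,d\rho^{\otimes k}.\tag{7}$$

For an interval $Q=(a,b)$, let $\mathcal R$ be the set of arcs $\alpha=(l,r)$ with $l\le a<r<b$. For such an arc, $\rho[Q\cap\alpha]-\rho[Q]$ is the mass of the arcs in $\mathcal R$ whose right endpoint is at least $r$. The distribution of right endpoints has no atoms, so

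$$\int_{\mathcal R}e^{-5\rho[Q\cap\alpha]}\,d\rho(\alpha)=e^{-5\rho[Q]}\int_0^{\rho(\mathcal R)}e^{-5z}\,dz\le\tfrac15e^{-5\rho[Q]} .$$

The same holds for arcs with only their left endpoint in $Q$. Also, $\rho[Q_j]\ge\rho[Q_{j-1}\cap\alpha_j]$. Integrating $\alpha_k,\dots,\alpha_1$ in turn bounds (7) by $\sum_{k\ge1}5^{-k}=1/4$. Together with (5) and Step 1, this proves (6).

*Step 3: iteration.* Call a configuration *reduced* if it covers $v$ and has no arc inside the cell of $v$. By (C2), the configurations covering $v$ correspond bijectively to pairs consisting of a reduced configuration and a set of arcs inside its cell $I(v)$. Both $I(v)$ and $Z_U$ depend only on the reduced part.

Apply (5) to this decomposition. It shows that, conditionally on the reduced part, $S_{I(v)}$ is a Poisson process with intensity $\rho_{I(v)}\le\lambda_{I(v)}$.

Let $\Pi^{(k)}_U$ equal $\Pi_U$ if its recursion takes exactly $k$ steps, and $0$ otherwise. Induction on $k$, using (6), gives $\mathbb E_\rho\Pi^{(k)}_U\le0.98^k$ for all $U\ni v$ and all $\rho\le\lambda_U$. Summing over $k\ge0$ gives $50$. ∎

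**Proof of Lemma 1.** Let $F(x,y)=g(x)$. Suppose $m'\le m$ is the product of a measure on $x_J$ and a measure on the other variables. Then

$$\sum_{x,y}m'(x)m'(y)(F-F\circ R_J)^2=2|m'|\operatorname{Var}^J_{m'}g\le2|m|\operatorname{Var}^J_mg.\tag{8}$$

For any function $0\le\chi\le1$ on arcs, the definition of a Poisson process gives

$$\mathbb E_\lambda\Big[H(S)\prod_{\alpha\in S}\chi(\alpha)\Big]=e^{|\chi\lambda|-|\lambda|}\,\mathbb E_{\chi\lambda}H.\tag{9}$$

Taking $\chi(\alpha)=\psi_\alpha(x,y)$ and $H=1$ shows that $\mathbb E_\lambda\omega_S(x,y)=e^{-|\lambda|}m(x)m(y)$.

Next take $\chi=1$ on arcs containing $v$, and $\chi(\alpha)=\psi_\alpha(x,y)$ on the others. Let $m^v$ be $m$ with the factors whose spans contain $v$ removed. By (9), Lemma 5 and $\lambda[v]\le2W$,

$$\mathbb E_\lambda\big[\Pi_{\mathbb R}(S,v)\,\omega_{S\setminus S[v]}(x,y)\big]\le50\,e^{2W-|\lambda|}\,m^v(x)m^v(y).$$

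Take expectations in Lemma 4 with $U=\mathbb R$, and apply (8) with $m'=m^v$ and $J=\{v\}$. We obtain

$$2|m|\operatorname{Var}_mg\le e^{12W}\cdot50e^{2W}\cdot2|m|\sum_v\operatorname{Var}^v_mg .\qquad∎$$

**Proof of Lemma 2.** Normalize so that $m$ is a probability measure and $\mathbb Ef=1$. The factors whose spans meet both $I$ and its complement have total weight at most $2W$. Thus $R_I$ changes $m\otimes m$ by a factor of at most $e^{4W}$. Summing over the second copy shows that $m$ is at most $e^{4W}$ times the product of its marginals on $I$ and $V\setminus I$.

It follows that $u=(f_{V\setminus I})_I$ satisfies $0<u\le e^{4W}$. By joint convexity of $D$,

$$\operatorname{Ent}^I_mf=\mathbb E\,D(f,f_{V\setminus I})\ge\mathbb E\,D(f_I,u).$$

We claim that for $a>0$ and $0<u\le e^{4W}$,

$$D(a,1)\le D(a,u)+(9+16W)(\sqrt a-1)^2.\tag{10}$$

If $a\le4$, then $D(a,1)\le(a-1)^2\le9(\sqrt a-1)^2$. If $a\ge4$, then $(\sqrt a-1)^2\ge a/4\ge1$, while

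$$D(a,1)-D(a,u)=a\log u+1-u\le4Wa+1 .$$

So (10) holds in both cases. Apply it with $a=f_I$ and take expectations. The lemma follows because

$$\mathbb E(\sqrt{f_I}-1)^2=2\big(1-\mathbb E\sqrt{f_I}\big)\le2\big(1-(\mathbb E\sqrt{f_I})^2\big)=2\operatorname{Var}_m\sqrt{f_I}.\qquad∎$$

**Proof of Lemma 3.** Fix $j$. Write $I=I_j$ and $m=m_{j-1}$, and let $\lambda'$ be the part of $\lambda$ that comes from the first $j-1$ factors.

Starting from $I$, extend in both directions across covered half-integers for as long as possible. Call the resulting interval of sites $J(S)$. No arc has sites both in $J(S)$ and outside it. Define

$$p_j(v)=\mathbb P_{\lambda'}(v\in J(S)),\qquad\kappa_j(v)=50e^{18W}p_j(v).$$

*The variance inequality.* Sample $(x,y,S)$ from the law proportional to $\omega_S(x,y)\,\mathbb P_{\lambda'}(dS)$. By (9), $x$ and $y$ are independent samples from $m/|m|$. Given them, $S$ is Poisson with intensity $\psi(x,y)\lambda'\le\lambda'$.

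Put $(x',y')=R_{J(S)}(x,y)$. This swap preserves $\omega_S$, so $(x',y')$ has the same law as $(x,y)$. Also $x'_I=y_I$ and $y'_I=x_I$. Hence

$$\mathbb E[f(x)\mid x_I,y_I]=f_I(x),\qquad\mathbb E[f(x')\mid x_I,y_I]=f_I(y).$$

With $g=\sqrt f$, the triangle inequality in conditional $L^2$ gives

$$\frac2{|m|}\operatorname{Var}_m\sqrt{f_I}=\mathbb E\Big(\sqrt{f_I(x)}-\sqrt{f_I(y)}\Big)^2\le\mathbb E\big(g(x)-g(x')\big)^2.\tag{11}$$

Fix an interval of sites $J\supseteq I$. Let $\partial J$ be the set of factors of $m$ whose spans meet both $J$ and its complement. The event $J(S)=J$ is the intersection of two events that depend on disjoint sets of arcs:

1. No factor of $\partial J$ has an arc.
2. The arcs with spans contained in $J$ cover the half-integers needed to extend $I$ to $J$.

Given $(x,y)$, the first event has probability $\exp\big(-\sum_{\phi\in\partial J}(\phi(x)+\phi(y))\big)$. The second is increasing, so its conditional probability is at most its probability $q_J$ under $\mathbb P_{\lambda'}$.

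Apply (8) to the right side of (11), with $m'=m\exp(-\sum_{\phi\in\partial J}\phi)$. Then apply Lemma 1 with the variables outside $J$ fixed. This gives

$$\operatorname{Var}_m\sqrt{f_I}\le\sum_Jq_J\operatorname{Var}^J_mg\le50e^{14W}\sum_v\Big(\sum_{J\ni v}q_J\Big)\operatorname{Var}^v_mg .$$

The factors of $\partial J$ have total weight at most $2W$, so $\mathbb P_{\lambda'}(J(S)=J)\ge e^{-4W}q_J$. Hence $\sum_{J\ni v}q_J\le e^{4W}p_j(v)$, which proves the first inequality.

*The sum over factors.* Realize all the processes as subprocesses of one Poisson process with intensity $\lambda$. For a site $t>v$, let $E_t$ be the event that every half-integer between $v$ and $t$ is covered by an arc whose span ends at or before $t$.

The event $E_t$ is independent of the event that $t+\frac12$ is uncovered, which has probability at least $e^{-2W}$. When both occur, $t+\frac12$ is the first uncovered half-integer to the right of $v$. These joint events are therefore disjoint for different $t$, and

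$$\sum_{t>v}\mathbb P(E_t)\le e^{2W}.$$

Suppose $I_j=[\ell,r]$ lies to the right of $v$, and the extension of $I_j$ by arcs of earlier factors reaches $v$. For each half-integer between $v$ and $\ell$, choose one of those arcs that covers it. The chosen spans start before $\ell$ and are no longer than $I_j$, so they end before $r$. Their largest right end $t$ is at least $\ell$. Thus $t\in I_j$, and $E_t$ occurs. It follows that

$$\sum_{j:\ I_j\text{ right of }v}M_jp_j(v)\le\sum_{t>v}\mathbb P(E_t)\sum_{j:\,t\in I_j}M_j\le We^{2W}.$$

The same bound holds on the left, and the spans containing $v$ contribute at most $W$. So $\sum_jM_jp_j(v)\le3We^{2W}$, which proves the second inequality. ∎

## Appendix B. Proofs of Other Results

**Proof of Statement 1.** Adding a factor increases the span width by at most $M$. Concatenating orderings shows that the span width of a disconnected graph is at most the maximum over its components. Induction along the definition of hierarchy width gives $\mathsf{sw}(G)\le hM$.

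A factor that crosses a gap spans both neighboring sites. A factor on two or more variables that spans a site crosses one of the neighboring gaps. These two observations give the comparison with cutwidth. ∎

**Proof of Statement 2.** By Statement 1, each instance has an ordering of width at most $2wE$. Concatenate these orderings. The linking factors that span a given site come from at most two consecutive pairs, so they add at most $2w'$. Now apply Theorem 1. ∎

**Proof of Theorem 2.** Split $n$ variables with values $\pm1$ into pairs. On each pair $\{u,v\}$, put $h$ copies of the factor $M\mathbf 1[x_u=x_v]$. This graph has hierarchy width $h$ and span width $hM$.

Let $Y_i$ be the sum of the variables in pair $i$, let $Y=\sum_iY_i$, and let

$$\gamma=\frac{1-\tanh(hM/2)}n=\frac2{n(1+e^{hM})}\le\frac12 .$$

The conditional mean of a variable is $\tanh(hM/2)$ times the value of its partner. Hence $PY_i=(1-\gamma)Y_i$, and $P(Y_iY_k)=(1-2\gamma)Y_iY_k$ for $i\ne k$.

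Start from the all-ones state. At time $t$, the mean of $Y$ is $n(1-\gamma)^t\ge ne^{-2\gamma t}$. Distinct pairs have covariance $4[(1-2\gamma)^t-(1-\gamma)^{2t}]\le0$, so the variance of $Y$ is at most $2n$. Under $\pi$, the mean of $Y$ is $0$ and its variance is also at most $2n$.

If $t\le(2\gamma)^{-1}\log(\sqrt n/10)$, the two means differ by at least $10\sqrt n$. Chebyshev's inequality, applied to the event $Y\ge5\sqrt n$, then gives total variation distance at least $21/25$. ∎

**Proof of Theorem 3.** Part 1 follows from Theorem 1, since $W\le M\cdot\mathsf{sw}_1$. For part 2 there are two cases.

*Case 1: variable degrees are unbounded.* Take a variable $q$ that lies in $d$ scopes, and choose one further variable in each of them. Delete all other scopes and variables, so that $n\le d+1$. Give each scope the factor $\mathbf 1[x_q=x_u]$, where $u$ is its chosen variable and the states are $\pm1$.

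Let $d_u$ be the number of scopes that chose $u$, and put $Y=\sum_ud_ux_ux_q$. An update at $q$ flips it with probability $(1+e^Y)^{-1}\le e^{-Y/2}$. Under $\pi$, the products $x_ux_q$ are independent of one another and of $x_q$. Therefore

$$\mathbb E_\pi e^{-Y/2}=\prod_u\frac1{\cosh(d_u/2)}\le\cosh(1/2)^{-d}.$$

The set $\{x_q=1\}$ has probability $1/2$. The mixing time is at least $1/(4p)$, where $p$ is the probability of leaving this set in one step from stationarity conditioned on the set [18, Section 7.2]. So $t_{\rm mix}\ge\frac14\cosh(1/2)^d$, and $t_{\rm mix}/n^a$ is unbounded.

*Case 2: every variable lies in at most $\Delta$ scopes.* Let $L$ be the graph whose vertices are the scopes, with intersecting scopes adjacent. We first show that $\mathsf{sw}_1\le\operatorname{pathwidth}(L)+1$.

The scopes containing a variable form a clique of $L$, so they lie together in some bag of any path decomposition. Order the variables by these bags. A scope that spans $v$ then occurs in a bag at or before that of $v$, and in one at or after it. It therefore occurs in the bag of $v$, which proves the inequality.

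Thus the graphs $L$ have unbounded pathwidth. Graphs that exclude a fixed forest as a minor have bounded pathwidth [19], so every tree is a minor of some $L$.

Take a complete tree of depth $r$ with branching number $2^{r+2}\Delta$. Delete the scopes outside its branch sets, and merge each branch set. We obtain a scope $A_b$ for each node $b$, and variable degrees remain at most $\Delta$. For each nonroot node $b$, choose a variable $u_b$ that $A_b$ shares with the scope of its parent. At the root, choose any variable of its scope.

Starting from the root, select two children of each selected internal node so that all the selected variables $u_b$ are distinct. This can be done greedily. Fewer than $2^{r+1}$ variables are ever selected, and each equals $u_b$ for at most $\Delta$ nodes $b$.

Keep only the selected variables and the scopes of the selected internal nodes. If $b$ has selected children $b'$ and $b''$, give $A_b$ the factor $\beta x_{u_b}(x_{u_{b'}}+x_{u_{b''}})$, which has weight $4\beta$. The result is the Ising model on the complete binary tree of depth $r$.

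By [2, Theorem 1.4(2b)], its relaxation time is at least $n^{\Omega(\beta)}$ as $r\to\infty$, for all sufficiently large $\beta$. Since $t_{\rm mix}\ge(t_{\rm rel}-1)\log2$ [18, Section 12.2], choosing $\beta$ large in terms of $a$ completes the proof. ∎
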